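\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}
\newcommand{\sph}{\mathbb{S}^{d-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ac}{\mathsf{a}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Su}{\mathsf{S}}
\newcommand{\proj}{\mathsf{P}^{\perp}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}

\title{Dynamic metastability in the self-attention model\\ without separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
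\maketitle

\begin{abstract}
Geshkovski, Koubbi, Polyanskiy and Rigollet proved that self-attention dynamics on $\sph$ at inverse temperature $\beta$ are metastable when the particles start in small, well-separated caps. We remove the separation hypothesis for random data. Independent particles drawn from any bounded density organize, at times $t$ exponentially large in $\beta$, into $\Theta((\beta/\log t)^{(d-1)/2})$ clusters that stay frozen for an exponentially long time. The constants do not depend on the number $n$ of particles. In every dimension, $n$ may grow like a small power of $\beta$. For the unnormalized model on the circle we allow $n=o(\beta/\log\beta)$, which includes configurations much denser than the interaction range. The proofs show that fast coarsening expands phase-space volume and is therefore rare. We also obtain metastability for every configuration in disjoint caps smaller than a hemisphere, however narrow the gaps between them.
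\end{abstract}

\tableofcontents

\section{Introduction}

A Transformer updates a list of $n$ tokens layer after layer, and the tokens communicate through self-attention. Treating depth as time and tokens as particles on $\sph$ leads to the model \cite{SABP,GLPR}
\begin{equation}\label{SA}\tag{SA}
\dot x_i=\proj_{x_i}\sum_{j=1}^n\frac{e^{\beta\ip{x_i}{x_j}}}{\sum_{l=1}^n e^{\beta\ip{x_i}{x_l}}}\,x_j,
\qquad \proj_x=I_d-xx^\top,
\end{equation}
and to its unnormalized variant
\begin{equation}\label{USA}\tag{USA}
\dot x_i=\frac1n\proj_{x_i}\sum_{j=1}^n e^{\beta(\ip{x_i}{x_j}-1)}x_j .
\end{equation}
Both increase the energy $\E=\sum_{i,j}e^{\beta(\ip{x_i}{x_j}-1)}$, and almost every trajectory converges to a single cluster \cite{MTG,CRMB,PRY}. In simulations at large $\beta$, however, random initial data first form several clusters, which survive for a very long time \cite{GLPR}.

The main theorem of \cite{GKPR} proves such metastability when the clusters are already visible at time zero. The particles must lie in caps of height $\varepsilon<\frac1{16}$, and $1-\alpha'-8\varepsilon-\beta^{-1}\log(2n^2/\varepsilon)$ must be bounded below by a positive constant, where $\alpha'$ is the largest inner product between two distinct doubled caps. A large uniform sample cannot satisfy this with two or more caps, since it fills the sphere. What happens for fixed $d$ and $n\gg1$ is raised as a question in \cite[\S4.2.2]{GKPR}. We show that, for a range of $n$ growing polynomially with $\beta$, the dynamics create the separation themselves, and we count the resulting clusters.

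\subsection{Main results}

\begin{definition}[Metastable window]\label{def:meta}
A solution is \emph{$(k,\lambda)$-metastable on $[T_1,T_2]$} if there are a partition of $\{1,\dots,n\}$ into $k$ blocks $B_q$ and points $w_q\in\sph$ such that, for all $t\in[T_1,T_2]$,
\begin{enumerate}
\item $\|x_i(t)-w_q\|\le e^{-\lambda\beta}$ for $i\in B_q$;
\item $\|x_i(t)-x_j(t)\|\le e^{-t/(5n)}$ for $i,j$ in the same block;
\item $1-\ip{x_i(t)}{x_j(t)}\ge\beta^{-1}\log T_2$ for $i,j$ in different blocks.
\end{enumerate}
\end{definition}

Let $\mu_t=\frac1n\sum_i\delta_{x_i(t)}$, and let $W_1$ denote the Wasserstein distance.

\begin{theorem}[No separation]\label{thm:main}
Let $d\ge2$ and $M\ge1$. There are $c_0=c_0(d)>0$, and $c,C>0$ depending only on $d$ and $M$, with the following property. Suppose $n=n(\beta)\to\infty$ and one of the following holds:
\begin{enumerate}
\item[(a)] $n\le\beta^{c_0}$, and the dynamics are \eqref{SA} or \eqref{USA};
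\item[(b)] $d=2$, $n=o(\beta/\log\beta)$, and the dynamics are \eqref{USA}.
\end{enumerate}
Let the $x_i(0)$ be i.i.d.\ with density at most $M$ relative to the uniform law. Fix $s\in(0,\frac16]$ and set $\lambda=cs^{(d+1)/2}$. With probability tending to $1$ as $\beta\to\infty$, there are times with
\begin{equation}\label{eq:window}
T_1\ge e^{s\beta/2},\qquad e^{\lambda\beta}\,T_1\le T_2\le \tfrac12e^{s\beta},
\end{equation}
such that the solution is $(k,\lambda)$-metastable on $[T_1,T_2]$ and
\begin{equation}\label{eq:count}
c\,s^{-(d-1)/2}\le k\le C\,s^{-(d-1)/2}.
\end{equation}
Moreover, $W_1(\mu_t,\mu_0)\le C\sqrt s$ for all $t\le\frac12e^{s\beta}$.
\end{theorem}

For small $s$ there are thus many clusters, and they still approximate the initial distribution after an exponentially long time. With $t=e^{s\beta}$, \eqref{eq:count} is the two-sided coarsening law $k\asymp(\beta/\log t)^{(d-1)/2}$. Our second result is deterministic.

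\begin{theorem}[Any gap suffices]\label{thm:gap}
Fix $d\ge2$ and $m\ge2$ disjoint caps $\mathscr S_q=\{x\in\sph:\ip{x}{u_q}\ge h_q\}$, with $u_q\in\sph$ and $h_q\in(0,1]$. Let $\alpha$ be the maximum of $\ip xy$ over points in different caps, and $\delta$ the maximum of $1-\ip xy$ over points in the same cap. Fix $0<s<1-\alpha$ and suppose $\log n=o(\beta)$. For $\beta$ large, every solution of \eqref{SA} or \eqref{USA} that starts in $\bigcup_q\mathscr S_q$, with no cap empty, satisfies the following.
\begin{enumerate}
\item It is $(k,\lambda)$-metastable on a window obeying \eqref{eq:window}, with $\lambda=cs^{(d+1)/2}$ and $m\le k\le Cs^{-(d-1)/2}$. Here $c,C$ depend only on $d$.
\item If $\delta<a<s$ and $0<\lambda<1-\alpha-s$ are fixed, it is $(m,\lambda)$-metastable on $[e^{a\beta},e^{s\beta}]$, with one block per cap.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison]
For fixed caps of height $\varepsilon$, the window in \cite[Theorem 1.2]{GKPR} is roughly $[e^{8\varepsilon\beta},e^{(1-\alpha')\beta}]$. Since $\delta<4\varepsilon$ and $\alpha<\alpha'$, the second item extends it at both ends. It also makes the cluster diameters doubly exponentially small and their drift exponentially small. The first item requires no relation between the sizes of the caps and the gaps. On the other hand, the result of \cite{GKPR} is non-asymptotic and allows $\log n$ to be a small multiple of $\beta$.
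\end{remark}

\begin{remark}[Dense configurations]
The interaction range is $\beta^{-1/2}$. When $n\gg\sqrt\beta$ in regime (b), a typical particle initially interacts strongly with a diverging number of others.
\end{remark}

\begin{remark}[Exceptional data]
Some configurations must be excluded from Theorem \ref{thm:main}: a regular $n$-gon on a great circle is stationary and has no such window.
\end{remark}

\subsection{Discussion and outline}

\subsubsection{A criterion for metastability (\S\ref{sec:action})}
We measure the total interaction at intermediate distances by an \emph{action}. Subexponential action forces metastable windows to exist, and a gap in the initial data bounds the action. This proves Theorem \ref{thm:gap}. The criterion does not exclude $k=1$, and the main difficulty in Theorem \ref{thm:main} is the lower bound on $k$.

\subsubsection{Arbitrary dimension (\S\ref{sec:any})}
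Many clusters contracting together could transport mass over a long distance. Such a motion expands phase-space volume more than its duration accounts for, so few initial data can produce it. For the other data, a particle moves far only if its cluster grows by a large factor. An entropy estimate then gives a bound independent of $n$.

\subsubsection{The dense regime (\S\ref{sec:circle})}
On the circle we construct an explicit measure that \eqref{USA} expands at every configuration, up to an exponentially small error. This avoids any description of how the first clusters form.

\subsection{Related work}

\paragraph{Self-attention dynamics}
We refer to \cite{Rig} for a survey. Bruno, Pasqualotto and Agazzi \cite{BPA1} treat uniform random data for fixed $\beta$ and $n\to\infty$, on times of order $\log n$. For a fixed number of clusters with a unique closest pair, they describe the limit $\beta\to\infty$ before the first collision \cite{BPA2}. Successive mergers are followed in \cite[\S6]{GKPR} for well-prepared data on the circle, under modified dynamics that fuse nearby particles. The closest-pair mechanism and the device of fusing particles, both used in \S\ref{sec:any}, come from these works. More recent results concern separated clusters with positional kernels \cite{IKIH} and sharp interaction times for a fixed number of particles \cite{AA}. We know of no published result giving a lifetime exponential in $\beta$, in fixed dimension, for initial data that become dense in the sphere.

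\paragraph{Slow motion and coarsening}
Exponentially slow motion is classical for the Allen--Cahn equation \cite{CP,OR}. Kohn and Otto \cite{KO} bound coarsening rates in other models by deterministic energy arguments. Our use of a weighted divergence to rule out a behavior for most initial data is a quantitative relative of Rantzer's density functions \cite{Ran}.

\section{From bounded action to metastability}\label{sec:action}

Throughout, $\beta$ is large and $n\ge2$. Constants $c,C>0$ depend only on $d$ and $M$. We write $f\lesssim g$ if $f\le n^{C}g$; exponents of $n$ depend only on $d$. The uniform probability measure on $(\sph)^n$ is denoted $\vol$.

Set $r_{ij}=\sqrt\beta\|x_i-x_j\|$ and $K_{ij}=e^{-r_{ij}^2/2}$. Let $Z_i=\sum_jK_{ij}$ for \eqref{SA} and $Z_i=n$ for \eqref{USA}, so that $1\le Z_i\le n$. Both models read
\begin{equation}\label{eq:V}
\dot x_i=V_i(X):=\frac1{Z_i}\sum_jK_{ij}\Big(x_j-x_i+\frac{r_{ij}^2}{2\beta}x_i\Big).
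\end{equation}
This formula defines $V$ on the product of the closed unit balls. The energy satisfies
\begin{equation}\label{eq:E}
0\le\E\le n^2,\qquad \dot\E=2\beta\sum_iZ_i\|\dot x_i\|^2 .
\end{equation}
Fix a horizon $T\le e^{2\beta}$ and define
\[
\ac=\max_{i,j}r_{ij}^2K_{ij},\qquad \sigma=\max\{r_{ij}:r_{ij}<1\},\qquad A=\int_0^T\ac\dd t ,
\]
where $i=j$ is allowed. We call $A$ the \emph{action}.

\subsection{Merging times}

If $\ac\le10^{-2}$, then $\sigma\le\sqrt{2\ac}<\frac12$, so $r_{ij}<1$ is an equivalence relation. Let $\Pi$ be the corresponding partition. For a block $B$, put $\zeta_B=1$ for \eqref{SA} and $\zeta_B=|B|/n$ for \eqref{USA}. Define the symmetric negative semidefinite map
\[
(Lu)_i=\zeta_B\Big(\frac1{|B|}\sum_{j\in B}u_j-u_i\Big),\qquad i\in B\in\Pi .
\]

\begin{lemma}[Linearization]\label{lem:lin}
For $Y$ in the product of unit balls, $\|DV(Y)\|\lesssim1$ and $\|V_i(Y)-V_j(Y)\|\lesssim\|y_i-y_j\|$. If $X$ satisfies $\ac\le10^{-2}$ and $\epsilon:=\ac+\sigma+\sqrt\beta\|Y-X\|$, then
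\[
\|DV(Y)-L\|\lesssim\epsilon,\qquad
\|V_i(Y)-V_j(Y)+\zeta_B(y_i-y_j)\|\lesssim\epsilon\|y_i-y_j\|\quad(i,j\in B),
\]
where $\ac,\sigma,\Pi,L$ are those of $X$.
\end{lemma}

The proof is in Appendix \ref{app}. Call a time \emph{quiet} if $\ac\le n^{-C_0}$. By the lemma, we can fix $C_0(d)\ge7$ so that
\begin{equation}\label{eq:contract}
\tfrac{\mathrm d}{\mathrm dt}\log r_{ij}\le-\tfrac1{2n}\qquad\text{at quiet times with }0<r_{ij}<1 .
\end{equation}
The non-quiet times in $[0,T]$ have measure $Q\lesssim A$. Define the \emph{merging times}
\[
\tau_{ij}=\sup\{t\in[0,T]:r_{ij}(t)\ge1\},\qquad\sup\varnothing=0 .
\]
A time $t\in(0,T]$ is \emph{regular} if it is quiet and $r_{ij}(t)<1\Leftrightarrow\tau_{ij}<t$ for all $i,j$. Along regular times, $\Pi(t)$ can only become coarser.

\begin{lemma}[Irreversibility]\label{lem:irr}
There is $P$ with $n\le P\lesssim1+Q$ such that the irregular times have measure at most $P$, $\int_0^T\sigma\le P$, and
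\[
r_{ij}(t)\le e^{-(t-\tau_{ij}-P)/(2n)}\qquad\text{for }\tau_{ij}<t\le T .
\]
\end{lemma}

\begin{proof}
Coincident particles stay together, so assume $r_{ij}>0$. Let $m(t)$ be the measure of $\{u\le t:r_{ij}(u)<1\}$. Use \eqref{eq:contract} at quiet times and $\frac{\mathrm d}{\mathrm dt}\log r_{ij}\lesssim1$ at the others. This gives
\[
\min(\log r_{ij}(t),0)\le-\frac{m(t)-P_0}{2n}\qquad\text{with }P_0\lesssim Q .
\]
In particular $m(\tau_{ij})\le P_0$ and $\int_0^T r_{ij}\mathbf 1_{r_{ij}<1}\le P_0+2n$. Take $P=Q+n^2(P_0+2n)$.
\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
\begin{enumerate}
\item If $\max(4P,16A^2)\le u\le T$, some regular $t\in[u/2,u]$ has $\ac(t)\le4A/u$. At that time, particles in different blocks are at distance at least $\sqrt{(\log u)/\beta}$, and $|\Pi(t)|\le C(\beta/\log u)^{(d-1)/2}$.
\item Let $t'$ be regular, and let $\F(t)$ be the sum of $K_{ij}(t)$ over ordered pairs in different blocks of $\Pi(t')$. If $t\le t'$ and $r_{ij}(t)\le\eta$ within these blocks, then $\F(t)\le n^2(\ac(t')+\eta^2)$.
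\end{enumerate}
\end{lemma}

\begin{proof}
The regular times in $[u/2,u]$ have measure at least $u/4$, which gives $t$. Across blocks, $K_{ij}\le\ac(t)\le u^{-1/2}$. This is the distance bound, and the count follows by packing. For the second item,
\[
\textstyle\sum_B|B|^2-n^2\eta^2+\F(t)\le\E(t)\le\E(t')\le\sum_B|B|^2+n^2\ac(t').\qedhere
\]
\end{proof}

\subsection{Metastable windows}

\begin{proposition}\label{prop:win}
Fix $s\in(0,2]$, let $T=e^{s\beta}$, and suppose $n,A\le e^{o(\beta)}$. For fixed $a\in(0,s]$, let $\Pi_a$ be the partition given by Lemma \ref{lem:sep} with $u=e^{a\beta}$. For $\beta$ large, the following hold.
\begin{enumerate}
\item Fix $a<b'<b\le s$ and $0<\lambda<b-b'$. If $\Pi_a=\Pi_b$, the solution is $(|\Pi_a|,\lambda)$-metastable on $[2e^{a\beta},e^{b'\beta}]$, with partition $\Pi_a$.
\item The solution is $(k,\lambda)$-metastable on a window obeying \eqref{eq:window}, with $\lambda=cs^{(d+1)/2}$ and $k\le Cs^{-(d-1)/2}$.
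\end{enumerate}
\end{proposition}

\begin{proof}
We have $P\le e^{o(\beta)}$. On the window in the first item, Lemma \ref{lem:irr} gives $r_{ij}(t)\le e^{-t/(5n)}$ within blocks. Lemma \ref{lem:sep} then gives $\F(t)\le e^{-(b-o(1))\beta}$. This proves the last two conditions of Definition \ref{def:meta}. It also bounds all speeds by $e^{-(b-o(1))\beta}$, which proves the first.

For the second item, take an integer $N\le Cs^{-(d-1)/2}$ that bounds $|\Pi_{s/2}|$, as given by Lemma \ref{lem:sep}, and let $h=s/(2N)$. The partitions $\Pi_{s/2+jh}$, $0\le j\le N$, become coarser, so two consecutive ones, $\Pi_a$ and $\Pi_{a+h}$, agree. Apply the first item with $b'=a+h/2$ and $\lambda\le h/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Fix $b<b_1<1-\alpha$ and let $T=e^{b\beta}$. Enlarge the caps by an arbitrarily small fixed amount, keeping each inside an open hemisphere and keeping $1-\ip xy\ge b_1$ between them. Let $f_i=\ip{x_i}{u_q}$, where $\mathscr S_q$ is the initial cap of particle $i$. While all particles stay in their enlarged caps,
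\[
Z_i\dot f_i=\sum_{j\text{ in the same cap}}K_{ij}\Big(f_j-f_i+\frac{r_{ij}^2}{2\beta}f_i\Big)+O(ne^{-b_1\beta}).
\]
As in \cite[\S2, Step 1]{GKPR}, the minimum of $f_i$ over a cap decreases at rate $O(ne^{-b_1\beta})$. Hence no particle exits before $T$.

Summing over $i$ cancels the terms $f_j-f_i$, so $\sum_iZ_i\dot f_i\ge c'\ac/\beta-O(n^2e^{-b_1\beta})$, where $c'>0$ depends on the caps. Also $|\dot Z_i|\le2n\sqrt{\beta\ac}\max_j\|\dot x_j\|$. Integrate by parts and use Cauchy--Schwarz with \eqref{eq:E}:
\[
c'A/\beta\le n^2+1+2n^3\sqrt A .
\]
Thus $A=O(n^6\beta^2)$, and Proposition \ref{prop:win} applies. No block meets two caps, so $b=s$ gives the first item.

For the second, take $b\in(s+\lambda,1-\alpha)$ and $a'\in(\delta,a)$. Different blocks of $\Pi_{a'}$ satisfy $K_{ij}\le4Ae^{-a'\beta}$. If the enlargement is small, they therefore lie in different caps. So $\Pi_{a'}=\Pi_b$ is the partition by caps, and the first item of the proposition concludes.
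\end{proof}

\subsection{Reduction of Theorem \ref{thm:main}}

From now on $s\in(0,\frac16]$ is fixed and $T=e^{s\beta}$. By the law of large numbers on a finite cover of the sphere, with probability tending to $1$,
\begin{equation}\label{eq:spread}
\mu_0(\text{any ball of radius }\rho)\le C\rho^{d-1}\qquad\text{for all }\rho\ge\sqrt s .
\end{equation}

\begin{proposition}\label{prop:key}
In the setting of Theorem \ref{thm:main}, with probability tending to $1$, we have $A\le\beta^3$ and $W_1(\mu_t,\mu_0)\le C\sqrt s$ for all $t\le T/2$.
\end{proposition}

We prove this in \S\ref{sec:any} for regime (a) and in \S\ref{sec:circle} for regime (b).

\begin{proof}[Proof of Theorem \ref{thm:main}]
Propositions \ref{prop:win} and \ref{prop:key} give everything except the lower bound on $k$. The $W_1$ bound at time $T_1$ shows that the mean distance from $x_i(0)$ to $\{w_1,\dots,w_k\}$ is at most $C\sqrt s$. So $k$ balls of radius $2C\sqrt s$ carry half of $\mu_0$, and \eqref{eq:spread} gives $ks^{(d-1)/2}\ge c$.
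\end{proof}

\section{Random configurations in any dimension}\label{sec:any}

We prove Proposition \ref{prop:key} in regime (a). Let $H=\beta^{1/20}$. Choose $c_0$ so small that each of the finitely many factors $n^C$ below is at most $\beta^{1/100}$.

\subsubsection*{Step 1. Plateaus}

\begin{lemma}\label{lem:level}
For every trajectory and every $\epsilon\in[e^{-3H},1]$, the set $\{t:\epsilon<\ac(t)\le2\epsilon\}$ has measure $\lesssim H/\epsilon$.
\end{lemma}

The proof is in Appendix \ref{app}. Summing over dyadic $\epsilon$ gives $Q,P\lesssim H$ and $\int\ac\mathbf 1_{\ac>e^{-3H}}\lesssim H^2$.

Let $\tau<\tau'$ be consecutive elements of $\{0,T\}\cup\{\tau_{ij}\}$ with $\tau'-\tau>3e^H$. We call
\[
[p,q]=\big[\lceil\tau+e^H\rceil,\ \tau'-e^H\big]
\]
a \emph{plateau}. There are at most $n^2$ plateaus, and their complement $J$ in $[0,T]$ has measure at most $e^{2H}$. Since $\|\dot x_i\|\le n(\ac+\sigma)/\sqrt\beta$,
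\begin{equation}\label{eq:J}
\int_J(\ac+\sigma)\lesssim H^2,\qquad\int_J\|\dot x_i\|\lesssim\frac{H^2}{\sqrt\beta}.
\end{equation}
All regular times in $(\tau,\tau']$ have the same partition. By \eqref{eq:J}, one of them lies in $[q,\tau']$ and has $\ac\lesssim H^2e^{-H}$. Lemmas \ref{lem:irr} and \ref{lem:sep} give, throughout the plateau,
\begin{equation}\label{eq:plat}
r_{ij}\le\eta:=e^{-e^H/(3n)}\ \text{ within blocks},\qquad \F\le e^{-H/2}.
\end{equation}
In particular, every time in a plateau is regular. Note that $\eta$ is smaller than $e^{-\beta^N}$ for every fixed $N$.

\subsubsection*{Step 2. The surplus}

Consider a plateau with at least two blocks, so that $\F\ge e^{-2\beta}$. Let $\vartheta_{ij}$ be the angle between $x_i$ and $x_j$. The \emph{representative} of a block $B$ is $b=\min B$. Put
\[
\gamma_B=\frac1{Z_b}\sum_{j\notin B}K_{bj}\,\beta\sin^2\vartheta_{bj},\qquad
\gamma=\sum_B\gamma_B,\qquad
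\pi_B=\frac2\F\sum_{i\in B,\,j\notin B}K_{ij}\in[0,1].
\]
Up to an error $O(\beta^C\eta)$,
\[
\dot\F=2\beta\sum_B\sum_{i\in B}\frac1{Z_i}\Big\|\sum_{j\notin B}K_{ij}\proj_{x_i}x_j\Big\|^2 .
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:Fdot}
-e^{-3\beta}\le\dot\F/\F\le\textstyle\sum_B\pi_B\gamma_B+e^{-3\beta}.
\end{equation}
Define the \emph{surplus} $\Su=\gamma-\dot\F/\F+e^{-3\beta}$ on these plateaus, and $\Su=0$ at all other times. Let $\Sigma(t)=\int_0^t\Su$. On these plateaus, \eqref{eq:Fdot} gives
\begin{equation}\label{eq:S}
0\le\textstyle\sum_B(1-\pi_B)\gamma_B\le\Su\le2\beta\F .
\end{equation}

For acute angles $r_{ij}^2\le2\beta\sin^2\vartheta_{ij}$, and for the others $K_{ij}\le e^{-\beta}$. Also $r_{ij}^2\ge2\log(1/\F)$ across blocks. Therefore
\[
\F\log(1/\F)\le n^2\ac\lesssim\gamma+e^{-\beta/2}\le\Su+\dot\F/\F+e^{-\beta/2}.
\]
Integrate this, first as it stands and then after dividing by $\log(1/\F)\in[H/2,2\beta]$. With \eqref{eq:J} we obtain, for $t\le T$ and $u\in[p,q]$,
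\begin{equation}\label{eq:int}
\int_0^t\ac\lesssim\Sigma(t)+\beta,\qquad d\int_p^u\F\le\frac12\int_p^u\Su+n^C\log\beta .
\end{equation}

\subsubsection*{Step 3. A large surplus is rare}

We claim that
\begin{equation}\label{eq:rare}
\vol\{\Sigma(T)>2\beta^{1/3}\}\le e^{-\beta^{1/3}/3}.
\end{equation}
Discard the initial data having two particles within distance $e^{-\beta}$; their volume is $\lesssim e^{-\beta}$. Among the remaining data, let $\Omega_t$ be the set on which $\Su(t)>0$ and $\beta^{1/3}\le\Sigma(t)\le2\beta^{1/3}$. If $\Sigma(T)>2\beta^{1/3}$, then $\int_0^T\Su(t)\mathbf 1_{\Omega_t}\dd t\ge1$. So it suffices to bound
\begin{equation}\label{eq:flux}
\int_0^T\int_{\Omega_t}\Su(t)\,\mathrm{d}\!\vol\dd t .
\end{equation}

Fix $t$ and a point of $\Omega_t$. By \eqref{eq:int}, $\int_0^t\ac\le\beta^2$. List the plateaus up to the one containing $t$ as $[p_1,q_1],\dots,[p_m,q_m]$, with partitions $\Pi_1,\dots,\Pi_m$. Set $p_0=q_0=0$, and let $\Pi_0$ consist of singletons.

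Choose a minimum spanning tree of $\{1,\dots,n\}$ for the weights $\tau_{ij}$. By Kruskal's algorithm, at each regular time $u$ its edges $e$ with $\tau_e<u$ form spanning trees of the blocks of $\Pi(u)$. Let $\mathcal E_j$ be the set of its edges with $p_{j-1}\le\tau_e<p_j$. These edges satisfy $\tau_e\ge q_{j-1}$.

\emph{An auxiliary trajectory.} Let $Y$ start at $X(0)$ and follow \eqref{eq:V}, except that at each time $p_j$ every particle is moved onto the representative of its block in $\Pi_j$. Each such move replaces $\|Y-X\|$ by at most $\sqrt n(\|Y-X\|+\eta)$. Between moves, Lemma \ref{lem:lin} and $L\preceq0$ give
\[
\tfrac{\mathrm d}{\mathrm du}\|Y-X\|\lesssim\big(\ac+\sigma+\sqrt\beta\|Y-X\|\big)\|Y-X\| .
\]
This also holds at non-quiet times, where $1\lesssim\ac$. By Gr\"onwall's lemma and continuity, $\|Y-X\|\le e^{\beta^3}\eta\le e^{-10\beta}$ on $[0,t]$.

From $p_j$ until the next move, $Y$ lies in the invariant manifold $\mathcal M_j\cong(\sph)^{|\Pi_j|}$ of configurations constant on the blocks of $\Pi_j$. Write $\dv(u)$ for the divergence of $V|_{\mathcal M_j}$ at $Y(u)$. It is the trace of $DV$ on the tangent space.

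\emph{Divergence between plateaus.} For $e=\{i,i'\}\in\mathcal E_j$, put $y_e=y_i-y_{i'}$ and $\ell_e=\lfloor-\log\|y_e(p_j^-)\|\rfloor$. We have $\|y_e(q_{j-1})\|\ge e^{-\beta}$ and $|\frac{\mathrm d}{\mathrm du}\log\|y_e\||\lesssim1$, so $-1\le\ell_e\le e^{3H}$.

Let $u\in(q_{j-1},p_j)$ be regular. A block $B\in\Pi(u)$ made of $k_B$ blocks of $\Pi_{j-1}$ contains $k_B-1$ edges of $\mathcal E_j$ with $\tau_e<u$. At a configuration constant on the blocks of $\Pi(u)$, the trace of $L$ on the tangent space of $\mathcal M_{j-1}$ is $-(d-1)\sum_B(k_B-1)\zeta_B$. The point $Y(u)$ is within distance $\lesssim\sigma+e^{-10\beta}$ of such a configuration. The two estimates of Lemma \ref{lem:lin} therefore give
\[
\Big|\dv(u)-(d-1)\sum_{e\in\mathcal E_j,\ \tau_e<u}\tfrac{\mathrm d}{\mathrm du}\log\|y_e\|\Big|\lesssim\ac+\sigma+e^{-\beta}.
\]
At irregular times the left side is $\lesssim1$. By \eqref{eq:J} and $\|y_e\|\le2$,
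\begin{equation}\label{eq:div1}
\int_{q_{j-1}}^{p_j}\dv\ge-(d-1)\sum_{e\in\mathcal E_j}\ell_e-n^CH^2 .
\end{equation}

\emph{Divergence on plateaus.} On $\mathcal M_j$, the block $B$ contributes
\[
\frac1{Z_b}\sum_{l\notin B}K_{bl}\big(\beta\sin^2\vartheta_{bl}-(d-1)\cos\vartheta_{bl}\big)
\]
to the divergence. For \eqref{SA} there is an additional term $-\beta\|\dot y_b\|^2$, coming from the derivative of $Z_b$. Since $\beta\F^2\le\F$, we get $\dv\ge\gamma-d\F-e^{-3\beta}$, with the right side evaluated at $X$. For $u=\min(q_j,t)$, \eqref{eq:int} gives
\begin{equation}\label{eq:div2}
\int_{p_j}^u\dv\ge\frac12\int_{p_j}^u\Su+\log\frac{\F(u)}{\F(p_j)}-n^C\log\beta .
\end{equation}
By \eqref{eq:Fdot}, $\F\ge\F(p_j)/2$ on the plateau. As $\int_{p_j}^u\F\le n^2\beta^2$, this yields $\F(p_j)\le\beta^3/(1+u-p_j)$.

If $j<m$, two particles in different blocks of $\Pi_j$ have $r_{ii'}=1$ at time $q_j+e^H$. By \eqref{eq:J}, $r_{ii'}(q_j)\lesssim H^2$, so $\F(q_j)\ge e^{-n^CH^4}$. Moreover $p_{j+1}-p_j\le e^{2H}(1+q_j-p_j)$.

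Put $\ell=\lfloor-\log\F(t)\rfloor\in[0,2\beta]$ and $\Lambda=(1+t-p_m)\prod_{1\le j<m}(p_{j+1}-p_j)$. Adding \eqref{eq:div1} and \eqref{eq:div2} over $j$,
\begin{equation}\label{eq:div3}
\int_0^t\dv\ge\tfrac12\beta^{1/3}-\beta^{1/4}+\log\Lambda-\ell-(d-1)\sum_e\ell_e .
\end{equation}

\emph{Change of variables.} Fix the discrete data $m,(p_j),(\mathcal E_j),(\ell_e),\ell$. They determine the partitions, and hence define $Y$ for every initial configuration. Let $\Psi(X(0))\in(\sph)^n$ record $y_i(p_j^-)$ if $i$ ceases to be a representative at $p_j$, and $y_i(t)$ if it never does.

The map $\Psi$ is a composition of diffeomorphisms, each moving the current representatives by the flow on some $\mathcal M_j$ and fixing the other coordinates. Its Jacobian is $\exp\int_0^t\dv$. The positions at time $p_j$ of the representatives of $\Pi_j$ are functions of the coordinates recorded later. Given these, the constraints $\|y_e(p_j^-)\|\le e^{-\ell_e}$ along the forest $\mathcal E_j$ confine the coordinates recorded at $p_j$ to a set of volume at most $\prod_{e\in\mathcal E_j}Ce^{-(d-1)\ell_e}$.

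By Fubini's theorem and \eqref{eq:div3}, the part of $\Omega_t$ with the given data has volume at most $C^ne^{\ell}\Lambda^{-1}\exp(\beta^{1/4}-\frac12\beta^{1/3})$. On it, $\Su(t)\le2\beta e^{-\ell}$ by \eqref{eq:S}. There are at most $e^{\beta^{1/4}}$ choices of $m$, $p_1\le e^{2H}$, $(\mathcal E_j)$, $(\ell_e)$ and $\ell$. Integrating $\Lambda^{-1}$ over $t\in[p_m,T]$ and summing over the integers $p_{j+1}-p_j\in[1,T]$ gives at most $\beta^m$. So \eqref{eq:flux} is at most
\[
2\beta^{n^2+1}C^n\exp\big(2\beta^{1/4}-\tfrac12\beta^{1/3}\big),
\]
which proves \eqref{eq:rare}.

The law of $X(0)$ has density at most $M^n$. We may thus assume from now on that $\Sigma(T)\le2\beta^{1/3}$ and that \eqref{eq:spread} holds. By \eqref{eq:int}, $A\le\beta^2$.

\subsubsection*{Step 4. Moving far requires growing}

Let $\epsilon_0=\beta^{-1/7}$, and consider a plateau with at least two blocks. Let $\vartheta_1\le\vartheta_2$ be the two smallest angles among pairs of representatives, and let $\{B,B'\}$ realize $\vartheta_1$. If there are only two blocks, the statements involving $\vartheta_2$ are not needed.

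Any other pair of blocks contains some $B''\notin\{B,B'\}$, and $1-\pi_{B''}\ge n^{-2}$. By \eqref{eq:S}, that pair satisfies $K\sin\vartheta\lesssim\Su/\sqrt\beta+e^{-\beta/2}$; here we use $\sqrt\beta\sin\vartheta\ge1$ for acute angles, by \eqref{eq:plat}. Hence the velocities of the representatives are as follows, up to errors of norm at most $\mathsf r$, where $\int_p^q\mathsf r\le\epsilon_0$. Those of $B$ and $B'$ move toward each other with speeds
\[
v_B=\frac{|B'|}{Z_b}K_{bb'}\sin\vartheta_1,\qquad v_{B'}=\frac{|B|}{Z_{b'}}K_{bb'}\sin\vartheta_1,
\]
and the others are at rest.

Put $v=v_B+v_{B'}$ and $x=|B'|/|B|$. Then $v_B=\frac{x}{1+x}v$ for \eqref{USA}, and $v_B=(1+o(1))\frac{x^2}{1+x^2}v$ for \eqref{SA}. In both cases, and symmetrically for $B'$,
\begin{equation}\label{eq:share}
\frac v{2n^2}\le v_B\le2v\log\frac{|B|+|B'|}{|B|}.
\end{equation}
Lipschitz functions have equal derivatives almost everywhere on the set where they coincide, and another pair contains at most one of $B,B'$. So, almost everywhere,
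\[
\dot\vartheta_1\le-v+2\mathsf r,\qquad\dot\vartheta_2-\dot\vartheta_1\ge\frac v{2n^2}-4\mathsf r .
\]
We draw three conclusions.
\begin{enumerate}
\item Let $a\ge(\log\beta)^{-5}$. The integral of $v$ over the part of the plateau before $e^{a\beta}$ is at most $C\sqrt a$. Indeed, $v\le2ne^{-2a\beta}$ until the first time that $\vartheta_1\le C\sqrt a$, and afterwards the first inequality applies.
\item The second inequality gives $\int_p^uv\le2n^2(\vartheta_2(u)-\vartheta_1(u)+4\epsilon_0)$. Thus $\int v\lesssim\epsilon_0$ up to the last time, if any, at which $\vartheta_1=\vartheta_2$. After that time the pair $\{B,B'\}$ is fixed.
\item If another plateau follows, then either this pair lies in one block on it, or $\int_p^qv\lesssim\epsilon_0$. Indeed, two blocks contain particles whose merging time is $q+e^H$. By \eqref{eq:J}, their angle at time $q$ is at most $\epsilon_0$. If they are not $B,B'$, then $\vartheta_2(q)\le\epsilon_0$.
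\end{enumerate}

For regular $u$, let $N_i(u)$ be the size of the block of $i$, and set $N_i(0)=1$. Let $u<u'\le e^{a\beta}$ be regular times, allowing $u=0$. Apply \eqref{eq:share} on every plateau meeting $[u,u']$ except the last, on which we use $v_B\le v$. The logarithms telescope. The errors, including \eqref{eq:J}, total at most $n^C\epsilon_0\le\sqrt a$. Hence
\begin{equation}\label{eq:path}
\int_u^{u'}\|\dot x_i\|\le C\sqrt a\,\Big(1+\log\frac{N_i(u')}{N_i(u)}\Big).
\end{equation}

\subsubsection*{Step 5. Removing the dependence on $n$}

Let $a_j=4^{-j}s$ for $0\le j\le j_*$, where $j_*$ is the first index with $a_j\le(\log\beta)^{-4}$. Let $t_j$ be the time given by Lemma \ref{lem:sep} for $u=e^{a_j\beta}$, so that $t_0\ge T/2$. Put $\Delta_i=\int_0^{t_0}\|\dot x_i\|$ and $\Delta=\frac1n\sum_i\Delta_i$. Since $\sum_i1/N_i=|\Pi|$, Jensen's inequality gives
\begin{equation}\label{eq:ent1}
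\frac1n\sum_i\log N_i(t_j)\ge\log\frac n{|\Pi(t_j)|}\ge\log\big(cn\,a_j^{(d-1)/2}\big).
\end{equation}

For an upper bound, let $B\in\Pi(t_0)$ have its representative at $w$. Each $i\in B$ satisfies $\|x_i(0)-w\|\le\Delta_i+\sqrt s$. Summing \eqref{eq:spread} over dyadic annuli around $w$,
\[
\sum_{i\in B}\big(2+\Delta_i/\sqrt s\big)^{-d}\le Cn\,s^{(d-1)/2}.
\]
Apply Jensen's inequality within each block, and then over all particles:
\begin{equation}\label{eq:ent2}
\frac1n\sum_i\log N_i(t_0)\le\log\big(Cn\,s^{(d-1)/2}\big)+d\log\big(2+\Delta/\sqrt s\big).
\end{equation}

By \eqref{eq:path}, the interval $[0,t_{j_*}]$ contributes $O(1/\log\beta)$ to $\Delta$. On $[t_{j+1},t_j]$, use \eqref{eq:path} with $N_i(t_j)\le N_i(t_0)$, and subtract \eqref{eq:ent1} from \eqref{eq:ent2}. The terms $\log n$ cancel, leaving
\[
\frac\Delta{\sqrt s}\le o(1)+C\sum_{j\ge0}2^{-j}\Big(1+j+\log\Big(2+\frac\Delta{\sqrt s}\Big)\Big).
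\]
Thus $\Delta\le C\sqrt s$. Since $W_1(\mu_t,\mu_0)\le\Delta$ for $t\le t_0$, Proposition \ref{prop:key} holds in regime (a).\qed

\section{The dense regime on the circle}\label{sec:circle}

We prove Proposition \ref{prop:key} in regime (b). In angles, \eqref{USA} reads
\[
\dot\theta_i=\frac1n\sum_jf(\theta_j-\theta_i),\qquad f(\phi)=\sin\phi\;e^{\beta(\cos\phi-1)}.
\]
Distinct particles keep their cyclic order. Label them in that order, and let $g_i=\theta_{i+1}-\theta_i>0$ be the gaps, with $\sum_ig_i=2\pi$. Set
\[
\psi(\phi)=\beta\sin^2\phi\;e^{\beta(\cos\phi-1)},\qquad\Gamma=\frac1n\sum_j\max_i\psi(\theta_i-\theta_j).
\]
Separating acute and obtuse angles gives
\begin{equation}\label{eq:aG}
\ac\le2n\Gamma+4\beta e^{-\beta}.
\end{equation}

\subsubsection*{Step 1. An expanding measure}

For $0<g<\pi$, put $G=2\sqrt\beta\tan(g/2)$ and
\[
\omega(g)=\sqrt\beta\,\Big(\frac1G-\frac G4\Big)_+ .
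\]
Set $\omega(g)=0$ for $g\ge\pi$. Then $\omega(g)\le1/g$, and $\omega$ vanishes for $g\ge2/\sqrt\beta$. So $\chi(g)=\exp\int_g^\infty\omega$ satisfies $1\le\chi(g)\le2\pi/g$ on $(0,2\pi)$. We use the measure
\[
\mathrm d\nu=\prod_i\chi(g_i)\dd\theta_1\cdots\mathrm d\theta_n .
\]
Its singularities compensate for the contraction inside clusters. The choice of $\omega$ is explained by the following inequality, proved in Appendix \ref{app}.

\begin{lemma}[Two-point inequality]\label{lem:two}
Let $\phi_*=\arccos\frac34$. For $0\le a<b\le\phi_*$ and $\xi\in[\frac12,\frac23]$,
\[
\mathcal T(a,b):=\omega(b-a)\big(f(b)-f(a)\big)-f'(b)\ge\xi\big(\psi(b)-\psi(a)\big).
\]
\end{lemma}

The divergence of the flow with respect to $\nu$ is $\mathcal D=\sum_i\partial_{\theta_i}\dot\theta_i-\sum_i\omega(g_i)\dot g_i$. We claim that, at every configuration of distinct points,
\begin{equation}\label{eq:D}
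\mathcal D\ge\tfrac16\Gamma-e^{-\beta/6}.
\end{equation}
Let $0=\phi_0<\phi_1<\dots<\phi_n=2\pi$ be the positions seen from particle $j$. Then $\mathcal D=\frac1n\sum_j\mathcal D_j$, where
\[
\mathcal D_j=\sum_{i=1}^n\omega(\phi_i-\phi_{i-1})\big(f(\phi_i)-f(\phi_{i-1})\big)-\sum_{i=1}^{n-1}f'(\phi_i).
\]
The indices with $\phi_i\le\phi_*$ contribute $\sum_i\mathcal T(\phi_{i-1},\phi_i)$. Pick any such index $l$. Apply the lemma with $\xi=\frac23$ for $i\le l$ and with $\xi=\frac12$ for $i>l$. The sum telescopes to at least $\frac16\psi(\phi_l)$.

Since $f$ is odd, the same holds for the points in $[2\pi-\phi_*,2\pi)$, each paired with the gap that follows it. Every remaining nonzero term involves only angles with cosine at most $\frac45$. By $\omega(g)\le1/g$, it is at most $(1+\beta)e^{-\beta/5}$ in absolute value. Finally, $\psi\le\beta e^{-\beta/4}$ on $[\phi_*,2\pi-\phi_*]$. This proves \eqref{eq:D}.

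\subsubsection*{Step 2. The reachable set is small}

Let $I\ge1$. Let $\Omega_I$ be the set of initial data with all gaps at least $e^{-\beta}$ and $I\le\int_0^T\Gamma<2I$. Let $\Omega_I'$ be its image at time $T$. By Liouville's formula, \eqref{eq:D}, $\chi\ge1$ and $T\le e^{\beta/6}$,
\begin{equation}\label{eq:liou}
\vol(\Omega_I)\le e^{1-I/6}\,\nu(\Omega_I').
\end{equation}

On $\Omega_I$, \eqref{eq:aG} gives $A,P\lesssim I$. Write $\tau_i=\tau_{i,i+1}$. For $(\beta I)^C\le u\le T$, Lemma \ref{lem:sep} provides one time at which every gap with $\tau_i\ge u$ has length at least $\sqrt{(\log u)/\beta}$. There are thus at most $2\pi\sqrt{\beta/\log u}$ such gaps, and
\[
\sum_i\log(1+\tau_i)\le Cn\log(\beta I)+\int_0^{s\beta}2\pi\sqrt{\beta/y}\dd y=Cn\log(\beta I)+4\pi\sqrt s\,\beta .
\]
After $\tau_i$, the gap $g_i$ either stays below $2\sigma/\sqrt\beta$ or stays near $2\pi$. The second case occurs for at most one $i$, for which we use $\int_0^Tg_i\le2\pi T$. For all others, $\int_0^Tg_i\le C(\tau_i+P)$.

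Let $z_i=\log(g_{i+1}/g_i)$ for $1\le i<n$. The ratio $\dot g_i/g_i$ is the average, over the $i$-th gap, of the derivative of $\theta\mapsto\frac1n\sum_jf(\theta_j-\theta)$. As $|f''|\le C\beta^2$, we get $|\dot z_i|\le C\beta^2(g_i+g_{i+1})$. Also $|z_i(0)|\le\beta+2$. Hence, on $\Omega_I'$,
\[
\sum_i\log(1+|z_i|)\le S_I:=C\big(n\log(\beta I)+\sqrt s\,\beta\big).
\]
For each cyclic order,
\[
\mathrm d\nu\le(2\pi)^n\,\frac{\mathrm d\theta_1\dd g_1\cdots\mathrm dg_{n-1}}{g_1\cdots g_n}=(2\pi)^{n-1}\dd\theta_1\dd z_1\cdots\mathrm dz_{n-1}.
\]
On $\Omega_I'$ we have $1\le e^{2S_I}\prod_i(1+|z_i|)^{-2}$, so $\nu(\Omega_I')\le n!\,(4\pi)^ne^{2S_I}$.

Insert this in \eqref{eq:liou}, using $n\log\beta=o(\beta)$ and $\log I\le\log\beta+I/\beta$. We obtain $\vol(\Omega_I)\le e^{-I/12}$ for all $I\ge C\sqrt s\beta$. The data with a gap below $e^{-\beta}$ have volume at most $n^2e^{-\beta}$. Summing over dyadic $I$,
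\begin{equation}\label{eq:Gam}
\vol\Big\{\int_0^T\Gamma\ge C\sqrt s\,\beta\Big\}\le3e^{-\sqrt s\beta}.
\end{equation}
Since $M^n=e^{o(\beta)}$, we may assume that $\int_0^T\Gamma\le C\sqrt s\beta$ and that \eqref{eq:spread} holds. By \eqref{eq:aG}, $A\le\beta^3$.

\subsubsection*{Step 3. Little mass is transported}

Put $\rho=\sqrt s$. For $x$ on the circle, let $F_t(x)=n^{-2}\sum f(\vartheta_{ij})$, summed over the unordered pairs whose shorter arc, of length $\vartheta_{ij}<\pi$, contains $x$. For smooth $\varphi$,
\[
\frac{\mathrm d}{\mathrm dt}\int\varphi\dd\mu_t=-\int F_t\,\varphi''\dd x .
\]
So $U_t=\int_0^tF_u\dd u$ satisfies $U_t''=\mu_0-\mu_t$ in distributions, and $0\le U_t\le U_T$. Take its Lipschitz representative, lift everything periodically, and set $R(x)=\sqrt{U_T(x)}+\rho$.

For $|h|\ge\rho$ and almost every $x$, Taylor's formula, $U_t\ge0$ and \eqref{eq:spread} give
\[
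0\le U_t(x)+hU_t'(x)+Ch^2,\qquad\int\big(|h|-|y-x|\big)_+\dd\mu_t(y)\le2U_t(x)+Ch^2 .
\]
Take $h=\pm R(x)$ in the first inequality and $h=8R(x)$ in the second:
\begin{equation}\label{eq:R}
|U_t'(x)|\le CR(x),\qquad\mu_t\big([x-4\rho,x+4\rho]\big)\le CR(x).
\end{equation}

We now estimate $\int F_t/R\dd x$. Pairs with $\vartheta_{ij}>2\rho$ have $K_{ij}\le e^{-3s\beta/2}$. For the other pairs, let $n_j$ be the number of particles within angle $2\rho$ of $\theta_j$. By \eqref{eq:R}, $R\ge cn_j/n$ on the arc of any such pair containing $j$. Moreover $\vartheta f(\vartheta)\le2\psi(\vartheta)/\beta$ for $\vartheta\le2\rho$. Therefore
\[
\int\frac{F_t}R\dd x\le\frac C{n\beta}\sum_j\frac1{n_j}\sum_{i:\,\vartheta_{ij}\le2\rho}\psi(\vartheta_{ij})+\frac\pi\rho e^{-3s\beta/2}\le\frac{C\Gamma}\beta+\frac\pi\rho e^{-3s\beta/2}.
\]
Integrating in time gives $\int U_T/R\dd x\le C\rho$. Since $U_T/R\ge R-2\rho$, we get $\int R\dd x\le C\rho$. By duality and \eqref{eq:R},
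\[
W_1(\mu_t,\mu_0)\le\int|U_t'|\dd x\le C\sqrt s\qquad(t\le T).
\]
This proves Proposition \ref{prop:key} in regime (b), and completes the proof of Theorem \ref{thm:main}.\qed

\section{Beyond these regimes}

The exponent $c_0$ is small, and we have not optimized it. The argument of \S\ref{sec:circle} uses that \eqref{USA} is linear in the empirical measure, so it does not cover \eqref{SA}. It stops near $n=\beta/\log\beta$ because the bound on the reachable set loses a factor $\beta^C$ per particle. We leave the following question open.

\begin{problem}
Does Theorem \ref{thm:main} hold for both models, in every dimension, whenever $n\to\infty$ and $\log n=o(\beta)$?
\end{problem}

\appendix
\section{Toolkit}\label{app}

\subsection{Proof of Lemma \ref{lem:lin}}

In the variables $z_i=\sqrt\beta y_i$,
\[
\sqrt\beta\,V_i=\frac1{Z_i}\sum_jK_{ij}\Big(z_j-z_i+\frac{\|z_i-z_j\|^2}{2\beta}z_i\Big),\qquad K_{ij}=e^{-\|z_i-z_j\|^2/2}.
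\]
Since $\|z_i\|\le\sqrt\beta$, each summand and each $K_{ij}$ is bounded together with its first two derivatives. As $Z_i\ge1$, we get $\|DV\|\lesssim1$ and $\|D^2V\|\lesssim\sqrt\beta$ in the original variables.

When $1\le r_{ij}\le2\sqrt\beta$, these terms and their first derivatives are $O(r_{ij}^2K_{ij})$. Delete the terms coupling different blocks from the numerators and, for \eqref{SA}, from the $Z_i$. This changes $DV(X)$ by $\lesssim\ac$. The truncated field obeys the same derivative bounds, and its differential equals $L$ when each block is collapsed onto one of its members. Hence $\|DV(Y)-L\|\lesssim\epsilon$.

Finally, let $Y'$ be $Y$ with $y_i$ and $y_j$ exchanged, so that $V_j(Y)=V_i(Y')$. If $i,j\in B$, then $L(Y-Y')=-\zeta_B(Y-Y')$, and the segment $[Y',Y]$ stays within $C\epsilon/\sqrt\beta$ of $X$. Integrating $DV$ along this segment gives both estimates on $V_i-V_j$.\qed

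\subsection{Proof of Lemma \ref{lem:level}}

Suppose $\epsilon<\ac\le2\epsilon$. Join $i$ and $j$ when $r_{ij}^2\le10H$. A pair realizing $\ac$ is joined, because $10He^{-5H}<\epsilon$. Let $B$ be its connected component, and let $w$ be the position of one member. For $i\in B$, $\|x_i-w\|\le n\sqrt{10H/\beta}\le1$, so $\ip{x_i}w\ge\frac12$. By \eqref{eq:V} and the symmetry of $K$,
\[
\sum_{i\in B}Z_i\ip{\dot x_i}{w-x_i}=\sum_{i,j\in B}K_{ij}\frac{r_{ij}^2}{2\beta}\ip{x_i}w+O(n^2e^{-5H})\ge\frac\epsilon{4\beta}.
\]
Thus $\epsilon/\sqrt{\beta H}\lesssim\max_i\|\dot x_i\|$, and \eqref{eq:E} gives $\epsilon^2/H\lesssim\dot\E$.

On the other hand, $\min(K_{ij},1-K_{ij})\le r_{ij}^2K_{ij}$. So $\E$ is within $2n^2\epsilon$ of an integer in $[0,n^2]$. These values form a set of measure $\lesssim\epsilon$. Since $\E$ is nondecreasing, the times considered have measure $\lesssim H/\epsilon$.\qed

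\subsection{Proof of Lemma \ref{lem:two}}

Put $x=\sqrt\beta\sin a$, $y=\sqrt\beta\sin b$, $G=2\sqrt\beta\tan\frac{b-a}2$ and $\kappa=\frac12(\cos a+\cos b)\in[\frac34,1]$. The sum-to-product formulas give
\[
y-x=\kappa G,\qquad u:=\beta(\cos a-\cos b)=\tfrac12G(x+y).
\]
Let $\varpi=(1/G-G/4)_+$. Divide the claimed inequality by $e^{\beta(\cos b-1)}$. Since $\cos b\le\kappa$, it suffices to prove
\begin{equation}\label{eq:two}
\varpi y-\kappa+(1-\xi)y^2\ge e^u\,x(\varpi-\xi x).
\end{equation}

If $G\ge2$, then $\varpi=0$ and the right side is nonpositive. The left side is at least $\frac43\kappa^2-\kappa\ge0$.

If $G<2$, then $G\ge y-x$ gives
\[
G(\varpi-\xi x)=1-\frac{G^2}4-\xi xG\le1-\frac u2-\Big(\xi-\frac12\Big)xG .
\]
For $u\ge0$ we have $e^u(1-u/2)\le1+u/2$ and $e^u\ge1$. So the right side of \eqref{eq:two} is at most $\frac xG+\frac14x(x+y)-(\xi-\frac12)x^2$. The left side equals $\frac xG-\frac14Gy+(1-\xi)y^2$. Their difference is therefore at least
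\[
\Big(\frac34-\xi\Big)(y^2-x^2)+\frac y4(y-x-G)
=G\Big[\Big(\frac34-\xi\Big)\kappa(x+y)-\frac{1-\kappa}4\,y\Big]
\ge Gy\Big[\frac1{12}\cdot\frac34-\frac1{16}\Big]=0 .
\]
This proves the lemma.\qed

\end{document}
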